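# Unbounded Error at Local Optima of Structured Mean Field Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured mean field approximates a graphical model using an acyclic subgraph. If the omitted potentials have total strength $D$, the global optimum is within $D$ of the log partition function. We show that the guarantee at a *local* optimum depends on whether the subgraph is $v$-acyclic or $b$-acyclic, in the sense of Bouchard-Côté and Jordan. In the first case every stationary point has error at most $2D$. In the second, no bound in terms of $D$ exists: a three-state Potts ring with one omitted bond of strength 8 has a strict local optimum whose error is linear in the length of the ring. On a six-state ring, the $b$-acyclic fixed point algorithm converges to such an optimum from the uniform distribution. We also prove that three states are necessary, that the omitted strength cannot be taken below a universal constant, and that the growth rate is asymptotically optimal.

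## 1 Introduction

Structured mean field (Saul and Jordan 1996, Wiegerinck 2000) bounds a log partition function from below by optimizing over distributions on a tractable subgraph. Bouchard-Côté and Jordan (2009) divided acyclic subgraphs into two classes. A subgraph is *$v$-acyclic* if every omitted edge joins two different components, and *$b$-acyclic* otherwise. They gave a fixed point algorithm for the second class and found it more accurate in experiments. They also observed that extra edges cannot hurt the global optimum, but that this says nothing about the local optimum an algorithm finds.

In this work, we determine how bad that local optimum can be. Let $D$ be the sum of the ranges of the omitted log potentials. Simply deleting these potentials gives error at most $D$, so one might expect local optima to be accurate whenever $D$ is bounded. For pairwise models, their worst-case error is in fact as follows.

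| Subgraph and variables | Worst error of a local optimum |
|---|---|
| $v$-acyclic, any number of states | between $2D-O(\log D)$ and $2D$ |
| $b$-acyclic, binary | between $\Omega(e^D/D)$ and $e^D-1$ |
| $b$-acyclic, three or more states | **unbounded** for $D\ge 8$; at most $D^2/8$ for $D<1/\sqrt2$ |

The algorithm can also reach these optima. We construct a ring on $n+1$ variables with a $v$-acyclic subgraph whose stationary points all have error at most 186. After one edge is added, the fixed point algorithm, started at the uniform distribution, converges to a strict local optimum with error at least $9n$. In factor graphs, one omitted factor of arbitrarily small constant strength can create a local optimum with linear error.

Jain et al. (2018) proved linear lower bounds on the error of tree-structured families. Those concern the global optimum, and so require $D$ to grow linearly. Poor local optima of naive mean field are well known (Mukherjee et al. 2018), and parallel updates can oscillate on two spins (Plummer et al. 2020). However, naive mean field falls under the first row of the table. For structured families, Yin et al. (2020) showed that added dependencies help avoid poor local optima in a block model, and Sheng et al. (2025) proved uniqueness of the star-structured optimum for strongly log-concave targets. We know of no earlier example in which a forest approximation has unbounded error at a local optimum while $D$ stays bounded.

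Section 2 sets up the problem and treats the $v$-acyclic case. Section 3 contains the main examples. Section 4 shows which of their features are necessary and considers factor graphs, and Section 5 concludes.

## 2 Background

### 2.1 Error and strength

Let $p$ be a positive pairwise model on a graph $(V,E)$, with a finite state space at each vertex. Let $G'=(V,E')$ be acyclic, and let $\mathcal Q$ be the positive distributions that factor over $G'$. Write

$$p\propto p_0e^{f},\qquad p_0\in\mathcal Q,\qquad f=\sum_{g\in E\setminus E'}f_g .$$

The mean field objective on $\mathcal Q$ is $\mathcal L(q)=A(\theta)-\mathrm{KL}(q\|p)$, where $A(\theta)$ is the log partition function.

**Definition 1** *The* error *of $q$ is $\mathrm{err}(q)=A(\theta)-\mathcal L(q)=\mathrm{KL}(q\|p)$. The* strength *of a log potential is its maximum minus its minimum. We write $D_g$ for the strength of $f_g$, and $D=\sum_gD_g$.*

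By Hoeffding's lemma, $\mathrm{err}(p_0)=\log\mathbb E_{p_0}e^{f-\mathbb E_{p_0}f}\le\min(D,D^2/8)$.

### 2.2 The update as a projection

Let $\mathcal A$ be the space of sums of functions on vertices and retained edges. Then $\mathcal Q$ consists of the distributions $q_\psi\propto p_0e^\psi$ with $\psi\in\mathcal A$. Let $\Pi_q$ be the orthogonal projection onto $\mathcal A$ in $L^2(q)$. For $q=q_\psi$ and $\chi\in\mathcal A$, differentiation gives

$$\frac{d}{dt}\mathcal L(q_{\psi+t\chi})\Big|_{t=0}=\mathrm{Cov}_q(f-\psi,\chi)=\mathrm{Cov}_q(\Pi_qf-\psi,\chi).\tag{1}$$

The stationary points are therefore the fixed points of

$$q_{\rm new}\propto p_0\exp(\Pi_qf).\tag{2}$$

This is the update $\tau\leftarrow\nabla A(\omega+J(\tau)\vartheta)$ of Bouchard-Côté and Jordan. Indeed, $J(\tau)\vartheta$ is the gradient of $\mathbb Ef$ in the moments $\tau$. At $q$, this gradient equals that of the expectation of the fixed function $\Pi_qf$, which is linear in $\tau$. The regression view of variational fixed points appears in Salimans and Knowles (2013).

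Root each component and list parents before children. Functions $s(x_v,x_{\mathrm{pa}(v)})$ with $\mathbb E_q[s\mid x_{\mathrm{pa}(v)}]=0$ are martingale differences in this order. They form orthogonal subspaces which, together with the constants, span $\mathcal A$. Hence

$$\Pi_qf=\mathbb E_qf+\sum_v\Big(\mathbb E_q[f\mid x_v,x_{\mathrm{pa}(v)}]-\mathbb E_q[f\mid x_{\mathrm{pa}(v)}]\Big),\tag{3}$$

where conditioning on the parent of a root is void.

Suppose the ends of an omitted edge $g$ are joined in $G'$ by a path $x_0,\dots,x_n$ of length $n=n_g$. Rooting at $x_0$, we get $\Pi_qf_g=\sum_{i=1}^nT_i$, with tables

$$T_1=\mathbb E_q[f_g\mid x_0,x_1],\qquad T_i=\mathbb E_q[f_g\mid x_{i-1},x_i]-\mathbb E_q[f_g\mid x_{i-1}]\quad(i\ge2).\tag{4}$$

If the ends lie in different components, the same formula holds with $n_g=2$ and with $x_1$ an independent dummy coin.

### 2.3 The error at a stationary point

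Put $R_g=f_g-\Pi_qf_g$, so that $\mathbb E_qR_g=0$. At a stationary point we have $p\propto q\exp(\sum_gR_g)$, and thus

$$\mathrm{err}(q)=\log\mathbb E_q\exp\Big(\sum_gR_g\Big).\tag{5}$$

Each of $f_g-T_1,T_2,\dots,T_n$ is at most $D_g$ in absolute value. This gives:

**Proposition 2** *Every stationary point has error at most $\sum_gn_gD_g$. If $G'$ is $v$-acyclic, it has error at most $2D$.*

The constant 2 is sharp. Take two spins with $E'=\emptyset$, $f=(D/2)x_ax_b$ and $D\ge1$. Choose fields so that the product distribution with both means equal to $m=1-1/D$ is stationary. It is a strict local maximum because $D/2<1/(1-m^2)$. Here $R=(D/2)(x_a-m)(x_b-m)$, and the term $x_a=x_b=-1$ in (5) gives error at least $2D-2-2\log(2D)$.

## 3 Local optima on a ring

In this section $G'$ is a path $x_0,\dots,x_n$ with $n\ge2$. There is one omitted potential $f(x_0,x_n)$, of strength $D\ge4$.

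The examples exploit the fact that each table in (4) has its own conditioning. A rare state at site $i$ can suggest values for $x_0$ and $x_n$ that differ from those suggested at site $i+1$. A run of rare states is then charged for the omitted edge at every step, although the true model charges it once. We show that this overcharge can keep the states rare even when they dominate the true distribution.

### 3.1 Routings and leaks

**Definition 3** *A* routing *consists of nonempty subsets $L_i$ of the state spaces $\mathcal X_i$, and maps $\mathrm{next}:\mathcal X_{i-1}\to L_i$ and $\mathrm{prev}:\mathcal X_i\to L_{i-1}$ that restrict to inverse bijections between $L_{i-1}$ and $L_i$. A* line *is a configuration that starts in $L_0$ and follows* next*. The* default extension *of a state, or of an adjacent pair of states, follows* prev *to the left and* next *to the right.*

The *ideal tables* $\bar T=(\bar T_i)$ are obtained from (4) by replacing each conditional expectation with the value of $f$ at the default extension. In an exponent, a tuple of tables stands for its sum.

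Consider weights $w(x)=\prod_iw_i(x_{i-1},x_i)$ with nonzero, possibly complex, entries. Let $T(w)$ be given by (4), with conditional expectations read as ratios of weighted sums.

**Definition 4** *A* forward detour *from a state at site $i$ follows* next *up to some site $j-1\ge i$, takes a non-default state at $j$, and then follows* next *again. Its* ratio *is the modulus of its weight divided by that of the default continuation. Backward detours are defined with* prev*. The* leak *$\Delta(w)$ is the largest sum of detour ratios, over all starting sites, starting states and directions.*

We use the following norm on tuples of tables:

$$\|\rho\|=\max\Big\{\max_{i,x,y}|\rho_i(x,y)|,\ \max_{\text{lines }x}\sum_i|\rho_i(x_{i-1},x_i)|\Big\}.$$

**Proposition 5** *(a) We have $\Delta(we^\rho)\le e^{5\|\rho\|}\Delta(w)$. (b) If $\Delta=\Delta(w)\le1/100$, then the denominators in $T(w)$ are nonzero and $\|T(w)-\bar T\|\le5D\Delta$.*

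For (a), consider a detour and the default continuation after they separate. The detour uses at most two edges and then part of a line. The default uses one edge and then part of a line. Each of these five pieces changes the log ratio by at most $\|\rho\|$.

For (b), let $Z_i(x)$ be the total weight of the continuations of $x$ to the right, divided by the weight of the default one. Let $Z_i^+(x)$ be the same sum taken with moduli. Splitting at the first deviation gives

$$Z_i^+(x)=1+\sum_{\text{detours to }y\text{ at }j}\text{ratio}\cdot Z_j^+(y).$$

By backward induction,

$$Z_i^+(x)\le\frac1{1-\Delta},\qquad |Z_i(x)-1|\le\frac{\Delta}{1-\Delta}.\tag{6}$$

The same holds to the left. So the non-default extensions of any state or pair have total relative modulus at most $\sigma=(1-\Delta)^{-2}-1<1$. Each conditional expectation is therefore defined, and is within $D\sigma/(1-\sigma)\le2.1D\Delta$ of its default value. Every entry of $T-\bar T$ thus has modulus at most $4.2D\Delta$.

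It remains to bound the sum along a line. Let $(x,y_0)$ be its $i$th edge, with $i\ge2$. Then $\bar T_i(x,y_0)=0$, and

$$T_i(x,y_0)=\sum_{y\ne y_0}P(y\mid x)\big(\mathbb E[f\mid x,y_0]-\mathbb E[f\mid x,y]\big),$$

where $P$ is the normalized transition weight. By (6), $|P(y\mid x)|$ is at most the ratio of the detour to $y$, divided by $1-2\Delta$. Each difference has modulus at most $D(1+4.2\Delta)$, and the ratios along the line sum to at most $\Delta$. These edges contribute at most $1.1D\Delta$ in total, and the first edge at most $2.1D\Delta$. This proves (b).

### 3.2 A criterion for local optima

Let $F$ be the set of configurations with $x_i=\mathrm{next}(x_{i-1})$ for all $i\ge1$.

**Proposition 6** *Suppose that $\Delta(p_0e^{\bar T})\le1/(70D)$. Then $\mathcal L$ has a strict local maximum $q^*$ with*

$$\mathrm{err}(q^*)\ge\Big(1-\frac1{25D}\Big)\log\frac1{p(F)}-\log2.\tag{7}$$

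*Iteration (2) converges to $q^*$ from every $q\in\mathcal Q$ with $\Delta(q)<1/(25D)$.*

We use the theorem of Earle and Hamilton (1970): if a holomorphic map sends a bounded domain in $\mathbb C^N$ into a subset at positive distance from the complement of the domain, then it has a unique fixed point, and all orbits converge to it.

Let $B$ be the open complex ball of radius $1/5$ around $\bar T$, and let $\Phi(\psi)=T(p_0e^\psi)$. By Proposition 5(a), the leak is at most $e/(70D)<1/100$ throughout $B$. By 5(b), $\Phi$ is holomorphic on $B$ and maps it into the concentric ball of radius $5e/70<0.195$. Let $\psi^*$ be the fixed point, which is real because real orbits stay real. Put $q^*=q_{\psi^*}$. If $\Delta(q)<1/(25D)$, then $T(q)\in B$, which proves convergence.

Next, let $\psi$ maximize $\mathcal L(q_\psi)$ over the closed real ball $C$ of radius $0.199$ around $\bar T$. The direction $\chi=\Phi(\psi)-\psi$ is feasible, and by (1) the derivative along it is $\mathrm{Var}_{q_\psi}(\sum_i\chi_i)$. This must vanish, so $q_{\Phi(\psi)}=q_\psi$. It follows that $\Phi(\psi)$ is a fixed point of $\Phi$, and hence $q_\psi=q^*$. Thus $q^*$ is the only maximizer in $\{q_\psi:\psi\in C\}$. This set is a neighborhood of $q^*$ in $\mathcal Q$, since $\psi^*$ is interior to $C$.

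Finally, (6) gives $q^*(F)\ge1-\Delta(q^*)\ge1-1/(25D)$. For any event $F$, data processing gives

$$\mathrm{KL}(q\|p)\ge q(F)\log\frac1{p(F)}-\log2,\tag{8}$$

and (7) follows.

### 3.3 A Potts ring

Let $x_i\in\{+,-,*\}$ for $0<i<n$, and $x_0,x_n\in\{+,-\}$. For $D\ge8$, consider the ferromagnetic Potts model

$$\log p(x)=K\sum_{i=1}^n\mathbf 1[x_{i-1}=x_i]+h\sum_i\mathbf 1[x_i=*]+D\,\mathbf 1[x_0=x_n]+\text{const},\tag{9}$$

with $K=D+\log n$ and $h=D-\log(100D)>1$.

Take $L_i=\{+,-\}$ and route each sign to itself. Route the state $*$ at site $i$, in both directions, to the sign $(-1)^i$. Up to constants, $\bar T_i$ equals $-D$ when $x_{i-1}$ and $x_i$ are routed to different signs, and $0$ otherwise. In particular, every pair $(*,*)$ is charged $D$, which outweighs the field $h$.

With $\epsilon=e^{-K}$, the detour ratios of $p_0e^{\bar T}$ in either direction are as follows.

| | to the non-default sign | to $*$ |
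|---|---|---|
| from a sign | $\epsilon e^{-D}$ | at most $\epsilon^2e^h$ |
| from $*$ | $e^{-D}$ | $e^{h-D}$ |

The second row can occur only at the starting site. Since $n\epsilon=e^{-D}$, the leak is at most

$$(1+e^{-D})(e^{-D}+e^{h-D})\le\frac{(1+e^{-8})(1+e^{-1})}{100D}<\frac1{70D}.$$

The set $F$ consists of the two constant configurations. Replacing all their interior states by $*$ multiplies their weight by $e^{h(n-1)-2K}$, so $\log(1/p(F))\ge h(n-1)-2K$. By (7), the error is at least $(h-0.04)(n-1)-2K-1$. We have proved:

**Proposition 7** *For every $D\ge8$ and $n\ge2$, the objective for model (9) has a strict local maximum with error at least*

$$\big(D-\log(105D)\big)\,n-2\log n-3D-1 .$$

At $D=8$ the coefficient of $n$ exceeds $1.26$, while the global optimum has error at most 8. For large $D$ and $n$, the example shows that the bound $nD$ of Proposition 2 is asymptotically sharp.

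### 3.4 Convergence from the uniform distribution

We now make the algorithm find such a point. Let $n\equiv1\pmod3$, and let $x_i=(z_i,c_i)\in\{0,1\}\times\mathbb Z_3$. Call edge $i$ *legal* if $c_i=c_{i-1}+z_i$. Put $t_i=\min(i,n+1-i)$ for $1\le i\le n$, and $t_0=t_{n+1}=1$. Define

$$\begin{aligned}\log p_0(x)&=-10\sum_{i=0}^nz_i-\sum_{i=1}^n(\log t_i)\,\mathbf 1[z_i\ne z_{i-1}]-\sum_{i=1}^n(53+2\log t_i)\,\mathbf 1[i\text{ illegal}]+\text{const},\\ f(x_0,x_n)&=20\cdot\big((z_0+c_n-c_0)\bmod3\big).\end{aligned}\tag{10}$$

Here $D=40$. When all edges are legal, $f=20\cdot(\sum_iz_i\bmod3)$.

**Proposition 8** *For $n\ge43$, iteration (2) on model (10) converges to a strict local maximum with error at least $9n$. It does so from the uniform distribution, from $p_0$, and from a neighborhood of each. If the edge $\{0,1\}$ is also omitted, every stationary point has error at most 186.*

The last claim follows from Proposition 2, since that edge has strength 53. For the rest we use two routings, indexed by $\zeta\in\{0,1\}$:

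$$L_i=\{z=\zeta\},\qquad\mathrm{next}(z,c)=(\zeta,c+\zeta),\qquad\mathrm{prev}(z,c)=(\zeta,c-z).$$

All default steps are legal.

*Leaks.* Let $\mathcal W_\zeta$ be the class of weights of the same form as $p_0$, with two changes. The field is $-10\cdot\mathbf 1[z_i\ne\zeta]$, and each illegal pair at edge $i$ may have any penalty of at least $13+2\log t_i$. We claim that under routing $\zeta$,

$$\Delta(w)\le7e^{-10}<\frac1{2800}=\frac1{70D}\qquad\text{for all }w\in\mathcal W_\zeta.\tag{11}$$

At each site $j$ there is one legal detour. If it leaves a state with $z=\zeta$, its ratio is $e^{-10}/(t_jt_{j+1})$, and $\sum_{j=0}^n1/(t_jt_{j+1})\le4$. Only the first step can leave a state with $z\ne\zeta$. Its ratio is then at most $2e^{-10}$, because adjacent $t_j$ differ by a factor of at most 2. There are also four illegal detours across each edge $i$, each of ratio at most $e^{-13}/t_i^2$. These total at most $4e^{-13}\pi^2/3<e^{-10}$. The count is the same in both directions, which proves (11).

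*Ideal tables.* Since $n\equiv1\pmod 3$, the default extension of a legal pair has $f=20(z_{i-1}+z_i)$ under either routing. For an illegal pair, $f$ exceeds this expression by at most 40. The default extension of a single state $x_{i-1}$ has $f=20(\zeta+z_{i-1})$.

The ideal tables $\bar T^\zeta$ therefore sum to $20\sum_iz_i$, plus a constant, plus at most 40 for each illegal edge. They reverse the field, so $p_0e^{\bar T^\zeta}\in\mathcal W_1$ for **both** values of $\zeta$. In particular, Proposition 6 applies to routing 1.

*The first two iterations.* Under the uniform distribution all tables in (4) are constant, so the first iterate is $p_0$. Since $p_0\in\mathcal W_0$, Proposition 5(b) for routing 0 shows that the next iterate is proportional to $p_0e^{\bar T^0+\rho}$, where all entries of $\rho$ have modulus at most $1/14$.

The model and both routings are invariant under a common shift of the $c_i$. Hence each $\rho_i$ takes the same value on the three lines of routing 1. A detour ratio for routing 1 then involves at most four entries of $\rho$ that do not cancel, namely those on the two edges at the deviating site. The leak of this iterate for routing 1 is thus at most $e^{4/14}/2800<1/(25D)$. Proposition 6 gives convergence, and continuity extends it to nearby starting points.

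*The error.* On $F$ we have $z_1=\dots=z_n=1$. Summing the weights in $p_0$ over the $c_i$ gives a factor that does not depend on $z$. Comparing with $z=0$, we get $p(F)\le e^{40}p_0(F)\le2e^{40-10n}$. By (7), the error is at least $0.999(10n-41)-1\ge9n$. This completes the proof.

## 4 Limits of the examples

The Potts ring uses three states, an omitted edge of sufficient strength, and retained edges of strength about $\log n$. We show that each is necessary, for any number of omitted edges and any acyclic $G'$. We then turn to factor graphs.

### 4.1 Binary variables

**Proposition 9** *If all variables are binary, every stationary point has error at most $e^D-1$. For $D\ge8$, some binary ring has a strict local maximum with error $\Omega(e^D/D)$.*

Use spins $\pm1$ and fix an omitted edge with path $x_0,\dots,x_n$. Vertex terms do not affect $R_g$, so we may take $f_g=Jx_0x_n$ with $|J|\le D_g/2$. Let $\alpha_i=\mathbb E[x_0\mid x_i]$ and $\beta_i=\mathbb E[x_n\mid x_i]$. By (4),

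$$R_g=J(x_0x_n-x_0\beta_0-M),\qquad M=\sum_{i=1}^n\alpha_{i-1}(\beta_i-\beta_{i-1}).$$

Here $M$ is a martingale with increments bounded by 2.

Put $b_i=|\beta_i(+)-\beta_i(-)|/2$ and $\kappa_i=|q(x_i=+\mid x_{i-1}=+)-q(x_i=+\mid x_{i-1}=-)|$. Then $b_{i-1}=\kappa_ib_i$, and $\mathrm{Var}(x_i\mid x_{i-1})\le4(1-\kappa_i)$. On every configuration, the conditional variances of the increments of $M$ therefore sum to at most

$$4\sum_ib_i^2(1-\kappa_i)\le4\sum_i(b_i-b_{i-1})\le4.$$

A centered variable with $|\xi|\le b$ satisfies Bennett's bound

$$\log\mathbb Ee^{\lambda\xi}\le\mathrm{Var}(\xi)\,\frac{e^{|\lambda|b}-1-|\lambda|b}{b^2}.\tag{12}$$

Applying it conditionally to each increment, as in Freedman (1975), gives $\log\mathbb Ee^{\lambda M}\le e^{2|\lambda|}-1-2|\lambda|$. For $D_g>0$, it follows that $\log\mathbb E\exp((D/D_g)R_g)\le D+(e^D-1-D)$. Hölder's inequality in (5), with exponents $D/D_g$, gives the upper bound.

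For the lower bound, take $p_0$ uniform, $f=D\,\mathbf 1[x_0=x_n]$, and $n=\lfloor e^D/(70D)\rfloor$. Route each state to itself. The ideal tables charge $D$ for each sign change, so the leak is $ne^{-D}\le1/(70D)$. Since $p(F)\le2^{1-n}$, Proposition 6 gives error $\Omega(n)$.

### 4.2 Weak omitted edges and damping

We bound the curvature of $\mathbb Ef$ relative to that of the entropy. Move the moments of $q$ along a straight line, and use primes for derivatives. Let $I=\mathbb E(q'/q)^2$. Since $\log q\in\mathcal A$ and the moments are affine, $\sum_xq''\log q=0$. So the negative entropy has second derivative $I$, and $\mathcal L''=(\mathbb Ef)''-I$.

Fix an omitted edge, and let $\bar q=\prod_{i=1}^n\tau_{i-1,i}/\prod_{i=1}^{n-1}\tau_i$ be the marginal on its path. Define

$$a_i=\frac{\tau_i'}{\tau_i},\qquad c_i=\frac{\tau_{i-1,i}'}{\tau_{i-1,i}},\qquad s_i=c_i-a_{i-1},\qquad r_i=c_i-a_i,\qquad Y_i=\sum_{j=1}^ir_j.$$

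The $s_i$ are martingale differences from left to right, and the $r_i$ from right to left. The score of the path is $S=\bar q'/\bar q=a_0+\sum s_i=a_n+\sum r_i$. It is a conditional expectation of $q'/q$, so $\sum\mathbb Es_i^2\le I$ and $\sum\mathbb Er_i^2\le I$. Moreover,

$$\frac{\bar q''}{\bar q}=S^2-\sum_{i=1}^nc_i^2+\sum_{i=1}^{n-1}a_i^2=2\sum_{i=1}^nY_{i-1}s_i.\tag{13}$$

The second equality follows by induction on $n$. Appending edge $n$ adds $2s_n(S_{\rm old}-a_{n-1})=2s_nY_{n-1}$ to the middle expression.

Let $U_{n+1}=0$ and $U_j=\max(0,r_j+U_{j+1})$, so that $U_1=\max_{i\ge0}Y_i$. Since $U_{j+1}$ depends only on $x_j,\dots,x_n$, we have $\mathbb EU_j^2\le\mathbb Er_j^2+\mathbb EU_{j+1}^2$. Treating $-Y$ in the same way, we find that $W_i=\max_{0\le j\le i}Y_j^2$ satisfies $\mathbb EW_n\le2I$.

Let $\xi_i=\mathbb E[f_g\mid x_0,\dots,x_i]-\mathbb E[f_g\mid x_0,\dots,x_{i-1}]$. Summation by parts, as in proofs of martingale $H^1$–BMO duality, gives

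$$\sum_i\mathbb E[Y_{i-1}^2\xi_i^2]\le\sum_j\mathbb E\big[(W_j-W_{j-1})\,\mathrm{Var}(f_g\mid x_0,\dots,x_j)\big]\le\frac{D_g^2}4\,\mathbb EW_n.\tag{14}$$

By (13), $(\mathbb Ef_g)''=2\sum_i\mathbb E[Y_{i-1}\xi_is_i]$. Applying Cauchy–Schwarz and summing over $g$, we obtain

$$|(\mathbb Ef)''|\le\sqrt2\,D\,I.\tag{15}$$

The constant does not depend on path lengths, state spaces or retained potentials.

**Proposition 10** *If $D<1/\sqrt2$, then $\mathcal L$ is strictly concave in the moments. Any stationary point is then the global optimum and has error at most $D^2/8$. For every $D$ and $0<\lambda\le1/(1+\sqrt2D)$, the damped update*

$$q_{\rm new}\propto q^{1-\lambda}\big(p_0e^{\Pi_qf}\big)^\lambda$$

*never increases the error.*

The first claim is immediate from (15). For the second, integrate (15) along the segment from $q$ to any $r\in\mathcal Q$. This gives $\mathbb E_rf\ge\mathbb E_r\Pi_qf-\sqrt2D\,\mathrm{KL}(r\|q)$. Up to an additive constant, $\mathcal L(r)$ is therefore at least

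$$\mathbb E_r\Pi_qf-\mathrm{KL}(r\|p_0)-(\lambda^{-1}-1)\,\mathrm{KL}(r\|q),$$

with equality at $r=q$. The damped update maximizes this expression.

This last step is the usual proximal argument, used for naive mean field by Baqué et al. (2016) and for natural gradient methods by Sun et al. (2025). The new ingredient is (15). Damping from $p_0$ keeps the error at most $D$, although the bad local optima remain.

### 4.3 Weak retained edges

Suppose that each retained edge has strength at most $K$. By (2) and (4), its strength in a stationary $q$ is at most $K+D$, apart from vertex terms. All rows of the transition matrix across that edge then dominate $e^{-K-D}$ times a common distribution. So each step contracts total variation by a factor $1-e^{-K-D}$, and $|T_i|\le D_g(1-e^{-K-D})^{n-i}$ for $i\ge2$. Summing and using (5), we get:

**Proposition 11** *If retained edges have strength at most $K$, every stationary point has error at most $D(1+e^{K+D})$.*

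For fixed $D$, error of order $n$ thus requires $K\ge\log n-O(1)$. Model (9) matches this up to the additive constant.

### 4.4 Factor graphs

The threshold of Proposition 10 disappears for factors of large arity.

**Proposition 12** *Let $G'$ be a forest, and let $f$ be one omitted factor of strength $D$ on $k$ variables.*

*(a) If these variables lie in distinct components, every stationary point has error at most $D+(e^D-1-D)/4$.*

*(b) If $D<1/(5\sqrt k)$, then $\mathcal L$ is strictly concave in the moments.*

*(c) For all sufficiently large $m$ and all $0<D\le1$, there is a binary example on $k=2m+1$ variables having a local maximum with error at least $D^2m/12-5\log m-O(1)$.*

Unbounded error therefore first becomes possible at a strength between the orders $1/\sqrt k$ and $\sqrt{(\log k)/k}$.

For (a), root the components at the variables of $f$. By (3), $\Pi_qf-\mathbb Ef$ is a sum of independent centered terms. They are bounded by $D$ and have total variance at most $D^2/4$. Now use (5) and (12).

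For (b), root each relevant component at a variable of $f$, and restrict to the union of the at most $k$ paths from the roots to these variables. In the notation of Section 4.2, with $s_v=a_v$ and $a_{\mathrm{pa}(v)}=0$ at roots,

$$\bar q''/\bar q=\Big(S^2-\sum_vs_v^2\Big)-2\sum_va_{\mathrm{pa}(v)}s_v.$$

The two terms in parentheses are nonnegative and have the same mean, which is at most $I$. They contribute at most $DI$ to $|(\mathbb Ef)''|$. On each path $a_i=a_0+\sum_{j=1}^is_j-Y_i$, so Doob's inequality gives $\mathbb E\max_ia_i^2\le(2+\sqrt2)^2I\le16I$. Hence $\mathbb E\max_va_v^2\le16kI$. The argument of (14), with parents listed before children, bounds the remaining contribution by $4\sqrt kDI$. The total is at most $5\sqrt kDI<I$.

For (c), take a root $z\in\{0,1\}$ with $m$ legs $z-y_j-u_j$, where $y_j\in\{0,1\}$ and $u_j\in\{\pm1\}$. Put

$$\epsilon=D/2,\qquad\kappa=\epsilon\tanh\epsilon-\log\cosh\epsilon\ge\epsilon^2/3,\qquad H=\kappa m-5\log m.$$

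Under $p_0$, the odds of $z=1$ are $e^H$, each $y_j$ differs from $z$ with probability $m^{-3}$, and the $u_j$ are independent and uniform. Let $f=\epsilon u_j$ if $z=0$ and $j$ is the only index with $y_j=1$. Otherwise let $f=0$.

Consider the box of parameters

$$\psi=\epsilon\sum_jy_j(u_j-z\tanh\epsilon)+\rho,$$

where $\rho$ consists of one table at the root and one per edge, with entries in $[-1/m,1/m]$. Since $|\rho|\le3$, it changes probabilities by bounded factors. At $\rho=0$, each leg contributes a factor $1+O(m^{-3})$ when $z=0$, and $e^{-\kappa}(1+O(m^{-3}))$ when $z=1$. So, throughout the box and with absolute constants,

$$q(z=1)=O(m^{-5}),\qquad q(y_j=1\mid z=0)=\Theta(m^{-3}),\qquad q(z=1\mid y_j=1)=O(m^{-2}).$$

Also, $\mu_j=\mathbb E[u_j\mid y_j=1]$ is within $1/m$ of $\tanh\epsilon$.

Up to $O(m^{-2})$ in each entry, the tables in (3) are $0$ at the root, $\epsilon\mu_jy_j(1-z)$ on $(z,y_j)$, and $\epsilon y_j(u_j-\mu_j)$ on $(y_j,u_j)$. These add up to $\epsilon\sum_jy_j(u_j-z\mu_j)$. The update thus has a remainder $\rho$ with entries of modulus at most $\epsilon/m+O(m^{-2})<1/m$, so it maps the box into its interior.

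As in the proof of Proposition 6, a maximizer over the box defines the same distribution as its update. That distribution has an interior representation, so it is a local maximum. Finally, $p(z=0)\le e^{\epsilon-H}$, and (8) gives the stated error.

## 5 Conclusion

The distinction between $v$-acyclic and $b$-acyclic subgraphs was introduced to describe computational cost. We have shown that it also governs the accuracy of local optima. In the first class, their error is at most twice the omitted strength. Adding one edge can make it linear in the number of variables, even for the optimum that the undamped algorithm reaches from the uniform distribution. Starting at $p_0$ and damping as in Proposition 10 avoids this failure. For pairwise models, we have located the critical omitted strength between $1/\sqrt2$ and 8, and its exact value remains open.
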